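# Classification noise with a hidden partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical query (SQ) learners can be simulated under noise that is constant on the blocks of a partition, if the learner knows the partition. We determine when this knowledge is dispensable. For a family of partitions whose blocks are SQ learnable, all SQ learners can be simulated at polynomial query cost if and only if, under every distribution, a short list of regions contains a nearly pure piece of every heavy block. For one hidden conjunction on $n$ attributes the worst-case cost is $2^{\tilde\Theta(\sqrt n)}$, and under standard cryptographic assumptions some efficiently SQ learnable class then has no polynomial time learner of any kind. For blocks from a known space of dimension $d$, the risk can be brought down to the noise bound at polynomial cost, whereas learning the target has superpolynomial cost. That cost is quasi-polynomial if and only if the log-rank conjecture holds.

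**Mathematics Subject Classification.** 68Q32, 68Q17.

**Keywords and phrases.** PAC learning, constant-partition classification noise, statistical queries, monochromatic rectangles, log-rank conjecture.

## 1. Introduction and overview

In the classification noise (CN) model of Angluin and Laird [3], every label is flipped with the same probability. Kearns [22] showed that any learner using only statistical queries can be made to tolerate this noise. His simulation needs no knowledge of the concept class.

Later work carried this kind of theorem over to noise that depends on the observation. In Decatur's constant-partition classification noise (CPCN) model [12], the examples are divided into blocks, each with its own rate. Ralaivola, Denis and Magnan [26] proved that every CN learnable class is CPCN learnable. Brodag, Herbold and Waack [9] let the rate vary inside a block, as long as it is orthogonal there to the learner's queries. All these results hand the partition to the learner. In particular, this is an explicit hypothesis of [9, Thm. 7.3]. A practitioner, however, rarely knows where the labels are unreliable.

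Some restriction on the noise is needed. Halfspaces are SQ learnable but hard to learn under arbitrary bounded (Massart) noise [10, 13, 14, 24]. These lower bounds fix a concept class and give the adversary all noise functions. They do not say which restrictions on the noise suffice for *every* concept class. We study this question when the learner knows only a family to which the partition belongs.

Our first contribution is a characterization (Theorem 2.4). We attach to the family a *purity number*, a one-sided rectangle bound under product distributions. If it is polynomial, every SQ learner can be simulated at polynomial cost. If it is not, and the blocks themselves are SQ learnable, some SQ learnable class cannot be learned at polynomial cost, already with the two rates $0$ and $1/4$.

Our second contribution concerns a partition into one monotone conjunction and its complement. The cost of simulation is then $2^{\tilde\Theta(\sqrt n)}$ (Theorem 5.1). Under standard cryptographic assumptions, direct access to the sample does not give a polynomial time learner either (Theorem 5.2). Blockwise constant noise is piecewise orthogonal to every query space, so the hypothesis of [9, Thm. 7.3] cannot be removed even for this partition.

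Our third contribution concerns blocks whose indicators lie in a known space of dimension $d$. If the rates are at most $\eta$, risk $\eta+\epsilon$ is attainable at polynomial cost for every SQ learnable class (Theorem 3.3). Learning the target can cost $2^{\Omega(\log^{3/2}d)}$. A quasi-polynomial bound for this task is equivalent to the log-rank conjecture of Lovász and Saks [23] (Theorem 6.1, Corollary 6.2).

Except in Theorem 5.2, cost means query cost. The hard classes are constructed for the purpose. They rest on a simple asymmetry. If all positive examples of a concept lie in one block, then noise-free data reveal the block, and the block identifies the concept. Noise outside the block can erase this clue.

### 1.1. Organization of the paper

Section 2 defines the model and states the characterization. Section 3 contains the simulations and Section 4 the converse. Sections 5 and 6 treat conjunctions and partitions of low dimension.

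### 1.2. Terminology and notation

All input spaces are finite, and labels are $\pm1$. For a distribution $R$, we write $R\varphi$ for the expectation of $\varphi$, and $R|Q$ for $R$ conditioned on $Q$. The *error* of a hypothesis is its probability of disagreeing with the target. Its *risk* is its probability of disagreeing with the noisy label. The symbol $\log$ denotes the binary logarithm.

## 2. The hidden-partition model

An input is a pair $u=(x,z)\in\mathfrak X\times\mathfrak Z$. Partitions depend only on $x$, while concepts may also use the further attributes $z$. We identify $T\subseteq\mathfrak X$ with $T\times\mathfrak Z$. Let $\mathcal P$ be a family of partitions of $\mathfrak X$, each with at most $k$ blocks, and let $\mathcal B$ be the set of all their blocks.

**Definition 2.1.** In the noise model $\mathrm{HP}(\mathcal P,\gamma)$, an adversary chooses a distribution $P$ on inputs, a target $f$, a partition from $\mathcal P$, and for each of its blocks $T$ two rates
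$$\nu_{T,+},\ \nu_{T,-}\le\eta:=(1-\gamma)/2 .$$
The label $Y$ of $u\in T$ is $f(u)$, flipped with probability $\nu_{T,f(u)}$. The learner is told neither the partition nor the rates.

We put $b_{T,\pm}=1-2\nu_{T,\pm}\in[\gamma,1]$. For $u\in T$,
$$g(u):=\mathbb E(Y\mid u)=f(u)\,b_{T,f(u)} .$$

A statistical query with tolerance $\tau$ is a function $\chi(u,y)\in[0,1]$. It is answered by any number within $\tau$ of its expectation. An algorithm has *cost* $M$ if, whatever the answers, it makes at most $M$ queries, each with tolerance at least $1/M$.

For a concept class $\mathcal C$, let $\mathrm{sq}(\mathcal C)$ be the least positive integer cost of a deterministic algorithm that reaches error $1/4$ from noise-free queries, for every target and every unknown distribution. By boosting [5], the constant $1/4$ is immaterial up to polynomial factors.

Learners in the noisy model are given $P$. This idealizes access to unlabeled examples and strengthens our lower bounds. The lower bounds also cover randomized learners that succeed with probability $2/3$.

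**Definition 2.2.** The *purity number* $\mathrm{pur}(\mathcal B,\delta)$ is the least integer $N$ with the following property. For every distribution $R$ on $\mathfrak X$ there is a list of at most $N$ regions $Q\subseteq\mathfrak X$, each with $R(Q)\ge1/N$, such that every $T\in\mathcal B$ with $R(T)\ge\delta$ satisfies
$$R(T\mid Q)\ge1-\delta \tag{2.1}$$
for some $Q$ in the list. When (2.1) holds, we say that $Q$ *serves* $T$.

The regions need not cover or approximate a block. One small piece of each block is enough.

Consider a sequence $(\mathcal P_n)_{n\ge2}$, with the size parameter chosen so that $|\mathfrak X_n|\le2^n$, $|\mathcal B_n|\le2^n$ and $k\le n$.

**Definition 2.3.** The sequence *admits polynomial simulation* if there is a constant $K$ such that, for all $m\ge n$ and all $\mathfrak Z$, every class $\mathcal C$ on $\mathfrak X_n\times\mathfrak Z$ with $\mathrm{sq}(\mathcal C)\le m$ can be learned to error $1/m$ under $\mathrm{HP}(\mathcal P_n,1/m)$ at cost $m^K$.

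**Theorem 2.4.** *Suppose that the blocks, viewed as concepts, satisfy $\mathrm{sq}(\mathcal B_n)\le n^{O(1)}$. Then $(\mathcal P_n)$ admits polynomial simulation if and only if*
$$\mathrm{pur}(\mathcal B_n,\delta)\le(n/\delta)^{O(1)}\qquad(0<\delta\le1/2).$$
*The "if" part holds without the assumption on $\mathrm{sq}(\mathcal B_n)$.*

## 3. Simulating SQ learners when the partition is hidden

### 3.1. A calibration procedure

Let $R$ be a distribution on inputs and let $c\in[-1,1]$. A function $t$ with values in $[-1,1]$ is a *$(\sigma,N)$-witness* for $(R,c)$ if
$$R|t|\ge1/N\qquad\text{and}\qquad|R((g-c)t)|\ge\sigma\,R|t| .$$
The next lemma is a version of the multicalibration iteration of [21].

**Lemma 3.1.** *Let $\epsilon,\sigma\in(0,1)$ and $\mu=\epsilon\sigma/8$. Suppose a subroutine, given a number $c$ and a set $\Gamma$ with $P(\Gamma)\ge\mu$, returns at most $L$ functions with values in $[-1,1]$. Using $\mathrm{poly}(N,1/\sigma,1/\epsilon)$ calls and further queries of cost $\mathrm{poly}(L,N,1/\sigma,1/\epsilon)$, one can split the inputs into cells $\Gamma$ with numbers $c_\Gamma\ne0$ such that*

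- *the cells of mass less than $\mu$ have total mass at most $\epsilon/2$;*
- *for every other cell, the list returned contains no $(\sigma,N)$-witness for $(P|\Gamma,c_\Gamma)$.*

*Proof.* Cut $[-1,1]$ into $2\lceil1/\sigma\rceil\le4/\sigma$ equal intervals. Maintain a function $p$ with values in $[-1,1]$, initially $0$. The cells are the preimages of the intervals under $p$, and $c_\Gamma$ is the corresponding midpoint. This gives the first item, and $|p-c_\Gamma|\le\sigma/2$ on $\Gamma$.

Let $\theta=\mu\sigma/(2N)$. For every cell of mass at least $\mu$ and every $t$ in its list, estimate $P((g-p)t\mathbb 1_\Gamma)$ within $\theta/4$. For a witness, this quantity has absolute value at least $\theta$. So we may stop if all estimates are below $3\theta/4$ in absolute value.

Otherwise take an estimate that is not, add $\pm(\theta/2)t\mathbb 1_\Gamma$ to $p$ with the sign of that estimate, and clip $p$ to $[-1,1]$. The potential $P((g-p)^2)$, initially at most $1$, falls by at least $\theta^2/4$. □

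### 3.2. Learning the target

**Theorem 3.2.** *Let $\mathrm{sq}(\mathcal C)\le m$, $\delta=\epsilon\gamma/(64mk)$ and $N=\mathrm{pur}(\mathcal B,\delta)$. Then $\mathcal C$ can be learned to error $\epsilon$ under $\mathrm{HP}(\mathcal P,\gamma)$ at cost $\mathrm{poly}(N,m,k,1/\epsilon,1/\gamma)$.*

*Proof.* Put $\zeta=\epsilon\gamma/8$ and $\sigma=\zeta/8$, so that $\delta=\zeta/(8mk)$.

*The subroutine.* Let $R=P|\Gamma$, and take the list of Definition 2.2 for the $\mathfrak X$-marginal of $R$. For a region $Q$ in this list, let $\mathbb E$ and $\mathrm{cov}$ refer to $R|Q$. If $\varphi$ has values in $[0,1]$, one query of tolerance $\Omega(\delta\mu/N)$ gives an estimate $\hat c(\varphi)$ of
$$\mathrm{cov}(\varphi,g)=\mathbb E\big((\varphi-\mathbb E\varphi)Y\big)$$
within $\delta$.

For every $Q$ and all multiples $\lambda_+,\lambda_-$ of $1/(2m)$ in $[0,1/\zeta]$, run the noise-free learner. Writing $\chi_\pm=\chi(\cdot,\pm1)$, answer its query $\chi$ by
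$$\tfrac12\big(\mathbb E\chi_++\lambda_+\hat c(\chi_+)\big)+\tfrac12\big(\mathbb E\chi_--\lambda_-\hat c(\chi_-)\big). \tag{3.1}$$
This is a class-conditional correction with guessed parameters, as in [9, Sect. 5]. Return the constant $1$, all $\mathbb 1_Q$, and all $h\mathbb 1_Q$, where $h$ is the output of a run on $Q$.

Apply Lemma 3.1 and predict $\mathrm{sign}(c_\Gamma)$ on $\Gamma$. It suffices to show that a cell on which this prediction has conditional error above $\epsilon/2$ has a witness in its list. By symmetry let $c=c_\Gamma>0$. We may suppose that neither $1$ nor any $\mathbb 1_Q$ is a witness.

*Finding a useful block.* Since $R(f=-1)>\epsilon/2$, the negative part of $g-c$ has mean at least $4\zeta$. Since $|Rg-c|<\sigma$, its positive part has mean at least $3\zeta$. Hence $R(g-c\ge2\zeta)\ge\zeta$. So some block $T$ of the hidden partition satisfies
$$b_{T,+}\ge c+2\zeta,\qquad R(T)\ge\zeta/k\ge\delta .$$
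Let $Q$ serve $T$, and work under $R|Q$. Extend the rates of $T$ to all inputs by setting $\bar g=f\,b_{T,f}$. Then $\mathbb E|g-\bar g|\le\delta$, and therefore
$$|\mathbb E\bar g-c|\le\sigma+\delta\le\zeta/4 .$$
Let $q$ be the probability of $f=1$, and let $s=b_{T,+}+b_{T,-}$. Then
$$(1-q)s=b_{T,+}-\mathbb E\bar g\ge\zeta,\qquad qs=b_{T,-}+\mathbb E\bar g\ge\zeta. \tag{3.2}$$

*One run is correct.* From $\bar g-\mathbb E\bar g=s(\mathbb 1_{f=1}-q)$ we get
$$\mathbb E(\varphi\mid f=1)=\mathbb E\varphi+\frac{\mathrm{cov}(\varphi,\bar g)}{qs},\qquad \mathbb E(\varphi\mid f=-1)=\mathbb E\varphi-\frac{\mathrm{cov}(\varphi,\bar g)}{(1-q)s}.$$
By (3.2), in some run $\lambda_+$ and $\lambda_-$ are within $1/(2m)$ of $1/(qs)$ and $1/((1-q)s)$. In that run, (3.1) is within $2\delta/\zeta+1/(2m)\le1/m$ of the noise-free expectation under the equal mixture of the two class-conditional distributions.

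The output $h$ thus has error at most $1/4$ under this mixture. Equivalently, $\mathbb E(h\mid f=1)-\mathbb E(h\mid f=-1)\ge1$. By (3.2),
$$\mathrm{cov}(h,\bar g)\ge sq(1-q)\ge\zeta/2 .$$
Consequently $\mathbb E((g-c)h)\ge\zeta/2-\zeta/4-\delta\ge\sigma$, and $h\mathbb 1_Q$ is a witness. □

This proves the "if" part of Theorem 2.4. For example, the leaves of an unknown decision tree of constant depth over Boolean attributes are served by the fixed list of all short conjunctions.

### 3.3. Reaching the noise bound

Suppose the indicators of the blocks span a real space of dimension $d$. Among them choose a basis $v_1,\dots,v_d$ whose determinant has maximal absolute value. By Cramer's rule, every block indicator is a combination of the $v_j$ with coefficients in $[-1,1]$. We call this a *bounded basis*. A partition has at most $d$ nonempty blocks.

**Theorem 3.3.** *If the blocks span dimension $d$ and $\mathrm{sq}(\mathcal C)\le m$, then a hypothesis of risk at most $\eta+\epsilon$ can be found under $\mathrm{HP}(\mathcal P,\gamma)$ at cost $\mathrm{poly}(m,d,1/\epsilon)$.*

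*Proof.* Let $\sigma=\epsilon/(8md^2)$ and $N=2/\sigma$. Given $R=P|\Gamma$, the subroutine runs the noise-free learner as if the labels were fair coins. That is, it answers $\chi(u,y)=\chi_0(u)+y\chi_1(u)$ by $R\chi_0$. Let $\Phi$ consist of $1$, the output $h$, and all $\chi_0,\chi_1$ that occur. The subroutine returns $1$ and all products $\varphi v_j$ with $\varphi\in\Phi$.

Apply Lemma 3.1, and consider a cell of mass at least $\mu$, with number $c$. Any $t$ with $|R((g-c)t)|\ge\sigma$ is a witness. So $|R((g-c)t)|<\sigma$ for every $t$ returned.

We claim that $|c|\ge\gamma-\epsilon/2$. Suppose not. On a block $T$ of the hidden partition put $\alpha=b_{T,+}-c$ and $\beta=b_{T,-}+c$. Both exceed $\epsilon/2$. Define a positive weight on $T$ by
$$W=\frac{\alpha+\beta}{2\beta}\ \text{ where } f=1,\qquad W=\frac{\alpha+\beta}{2\alpha}\ \text{ where } f=-1 .$$
Since $g-c$ equals $\alpha$ in the first case and $-\beta$ in the second,
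$$W-1=\frac{\alpha-\beta}{2\alpha\beta}\,(g-c),\qquad Wf=\frac{\alpha+\beta}{2\alpha\beta}\,(g-c). \tag{3.3}$$
Each coefficient in (3.3) is blockwise constant and at most $2/\epsilon$ in absolute value. So it is a combination of the $v_j$ whose absolute coefficients sum to at most $2d^2/\epsilon$. With $\xi=1/(4m)$, it follows that
$$|R((W-1)\varphi)|\le\xi,\qquad|R(Wf\varphi)|\le\xi\qquad(\varphi\in\Phi).$$

Let $R^*$ be the distribution proportional to $W\cdot R$. Every answer we gave is within $3\xi\le1/m$ of the noise-free expectation under $R^*$ with target $f$. The learner's guarantee therefore gives $R^*(hf)\ge1/2$. But $|R^*(hf)|\le\xi/(1-\xi)\le1/3$. This proves the claim.

On such a cell, $\mathrm{sign}(c)$ has conditional risk at most $(1-|c|+\sigma)/2\le\eta+\epsilon/2$. The remaining cells add at most $\epsilon/2$. □

## 4. Concept classes that resist simulation

### 4.1. Exposed families

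Let $(T_a)_{a\in A}$ be a finite family of subsets of $\mathfrak X$. Let $\pi$ and $R$ be distributions on $A$ and $\mathfrak X$. A *test* is a function $\mathfrak X\to[0,1]$.

**Definition 4.1.** A set $\Phi$ of tests *$\alpha$-separates* $T$ from $R$ if every distribution $D$ supported in $T$ has $|D\varphi-R\varphi|\ge\alpha$ for some $\varphi\in\Phi$.

The pair $(\pi,R)$ is *$m$-exposed* if some set of at most $m$ tests $(1/m)$-separates $T_a$ from $R$ for a set of indices $a$ of $\pi$-mass at least $1/m$.

A pair $(\pi',R')$ is *$N$-dense* in $(\pi,R)$ if $\pi'\le N\pi$ and $R'\le NR$ pointwise.

Below, $m\ge2$ and $N\ge3$ are integers. The next lemma combines the reference-distribution method of Feldman [15] with a duality step familiar from dense model theorems [27].

**Lemma 4.2.** *Suppose every $N$-dense pair in $(\pi,R)$ is $m$-exposed, and let $\tau=1/(5m)$. There is a deterministic procedure that asks for $O(m^3\log N)$ expectations of tests, each within $\tau$, under an unknown distribution $D$ supported in an unknown $T_a$. It returns either*

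- *a set $S\subseteq A$ with $\pi(S)<1/N$ and $a\in S$; or*
- *a set $Q\subseteq\mathfrak X$ with $R(Q)<1/N$ and $D(Q)\ge\tau/2$.*

*Proof.* We may assume that all answers lie in $[0,1]$. Maintain a set $S$, initially $A$. Also maintain the convex set $\mathcal K$ of distributions $R'\le NR$ with $|R'\varphi-v|\le2\tau$ for every test $\varphi$ asked so far and its answer $v$. Stop when $\pi(S)<1/N$ or $\mathcal K=\emptyset$.

In each round, let $R'$ minimize the relative entropy $\mathrm{KL}(R'\|R)$ over $\mathcal K$. The pair $(\pi|S,R')$ is $N$-dense. Ask the at most $m$ tests that expose it.

If all answers are within $3\tau$ of the values under $R'$, then $|D\varphi-R'\varphi|\le4\tau<1/m$ for these tests. So $T_a$ is not separated. Delete all separated indices from $S$. This multiplies $\pi(S)$ by at most $1-1/m$, and so happens $O(m\log N)$ times.

Otherwise every $R''$ in the new $\mathcal K$ has total variation distance at least $\tau$ from $R'$. The Pythagorean inequality for entropy minimizers over convex sets [11] and Pinsker's inequality give
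$$\mathrm{KL}(R''\|R)\ge\mathrm{KL}(R''\|R')+\mathrm{KL}(R'\|R)\ge2\tau^2+\mathrm{KL}(R'\|R).$$
The minimum over $\mathcal K$ never decreases and is at most $\ln N$. So this case happens $O(m^2\log N)$ times.

If we stop with $\pi(S)<1/N$, return $S$. Suppose we stop with $\mathcal K=\emptyset$. By the minimax theorem, some convex combination $\psi$ of the recorded functions $\pm(\varphi-v)$ satisfies $R'\psi<-2\tau$ for all distributions $R'\le NR$. Return $Q=\{\psi\ge-2\tau\}$.

If $R(Q)\ge1/N$, then $R'=R|Q$ would contradict the choice of $\psi$. Finally, $D\psi\ge-\tau$ and $\psi\le1$, so
$$\tau\le D(\psi+2\tau)\le2D(Q). \qquad\square$$

**Proposition 4.3.** *Let $N\ge(100/\delta)^{14}$. Suppose that $x\in T_a$ has probability at least $\delta$ under $\pi\times R$, and that every $N$-dense pair in $(\pi,R)$ is $m$-exposed. Then there are indices $a_1,\dots,a_N$, a class $\mathcal C=\{f_1,\dots,f_N\}$ on $\mathfrak X\times[N]$, and a distribution $P$ such that*

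1. *$\mathrm{sq}(\mathcal C)\le C_0m^5\ln N$, for an absolute constant $C_0\ge1$;*
2. *if $f_i$ has noise rate $0$ on $T_{a_i}$ and $1/4$ elsewhere, then learning $\mathcal C$ to error $\delta/100$ under $P$ costs at least $N^{1/7}$.*

*Proof.* Independently draw $a_1,\dots,a_N$ from $\pi$, points $x_1,\dots,x_N$ from $R$, and bits $r_{ij}$ that equal $1$ with probability $1/4$. Let $P$ be uniform on the points $(x_j,j)$, and set
$$f_i(x,j)=1\iff x=x_j,\quad x_j\in T_{a_i},\quad r_{ij}=1 .$$
Call $i$ *good* if $R(T_{a_i})\ge\delta/2$. Let $\Delta$ be the matrix with entries $\Delta_{ij}=\mathbb 1_{x_j\in T_{a_i}}(r_{ij}-1/4)$. The following four properties hold simultaneously with positive probability.

(a) *For some $t=O(m^4\log N)$, every set that Lemma 4.2 can return on answers that are multiples of $\tau$ contains at most $t$ of the $a_i$, or of the $x_j$, counted with multiplicity.* There are $2^{O(m^4\log N)}$ such sets, and they do not depend on our random choices. Each has measure below $1/N$, so it contains $t$ sample points with probability at most $1/t!$. For a suitable $t$, the failure probability is at most $1/10$.

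(b) *At least $\delta N/4$ indices are good.* Each index is good with probability at least $\delta/2$. By the Chernoff bound, the failure probability is at most $e^{-\delta N/16}$.

(c) *If $i$ is good and $i'\ne i$, then $P(f_i\ne f_{i'})\ge\delta/32$.* Given the $a_i$, the disagreements at different $j$ are independent, each with probability at least $3\delta/32$. The failure probability is at most $N^2e^{-\delta N/128}$.

(d) *The spectral norm satisfies $\|\Delta\|^4\le20N^3$.* Given the $a_i$ and $x_j$, the entries are independent, centered and bounded by $1$. Hence $\mathbb E\,\mathrm{tr}((\Delta\Delta^{\mathsf T})^2)\le2N^3$, and the failure probability is at most $1/10$.

Fix an outcome with (a)–(d).

*Proof of item 1.* Let the distribution be arbitrary and let the target be $f_i$. The learner keeps a set $H$ of inputs, initially empty. It repeatedly estimates, within $1/32$, the mass $w$ of the positive inputs outside $H$.

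If the estimate is at most $1/8$, it estimates the positive mass of each point of $H$ with tolerance $1/(32|H|)$. It predicts $+1$ exactly at the points whose estimate exceeds this tolerance. The error is at most $5/32+2/32<1/4$.

Otherwise $w\ge3/32$. Let $D$ be the law of $x$ for a positive input outside $H$. It is supported in $T_{a_i}$. Two queries of tolerance $\Omega(\tau)$ give any $D\varphi$ within $\tau/2$. The learner rounds these values to multiples of $\tau$ and runs Lemma 4.2.

- If a set $S$ is returned, (a) leaves at most $t$ candidates, among them $f_i$. The learner estimates their errors within $1/10$ and outputs the best.
- If a set $Q$ is returned, it adds to $H$ the at most $t$ points $(x_j,j)$ with $x_j\in Q$, and repeats. This lowers $w$ by at least $w\tau/2=\Omega(1/m)$.

There are $O(m)$ repetitions, so $|H|=O(mt)$ and the cost is $O(m^5\log N)$.

*Proof of item 2.* Let $E_i$ denote expectation for the noisy examples of $f_i$. Let $E_0$ denote expectation when the label is $+1$ with probability $1/4$, independently of the input. For every query $\chi$ there is $\omega\in[-1,1]^N$ with
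$$E_i\chi-E_0\chi=(\Delta\omega)_i/N\qquad\text{for all } i .$$
By (d), the squares of these differences sum to at most $5\sqrt N$. So $E_0\chi$ is a valid answer with tolerance $1/M$ for all but $5\sqrt NM^2$ indices.

Let the oracle answer $E_0\chi$ whenever this is valid, and fix the coins of a learner of cost $M$. For all but $5\sqrt NM^3$ indices, the learner sees the same answers and outputs the same hypothesis. By (c), that hypothesis has error at most $\delta/100$ for at most one good index. Averaging over the coins and the good indices gives
$$\frac23\le\frac{5\sqrt NM^3+1}{\delta N/4}.$$
Thus $M^3\ge\delta\sqrt N/36\ge N^{3/7}$. □

### 4.2. From a large purity number to an exposed family

Here the sets $T_a$ are the blocks, so $\pi$ is a distribution on $\mathcal B$.

**Lemma 4.4.** *Let $|\mathcal B|\le2^n$ and $\mathrm{pur}(\mathcal B,\delta)>2(n+1)N$. Then there is a pair $(\pi,R)$ under which $x\in T$ has probability at least $\delta$, while $x\notin T$ has probability at least $\delta/4$ under every $N$-dense pair.*

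*Proof.* Let $N_*=2(n+1)N$, and take a distribution $R$ for which Definition 2.2 fails with $N_*$. Start with all blocks of mass at least $\delta$. As long as some region of mass at least $1/N_*$ serves a fraction $1/(2N)$ of the remaining blocks, select it and discard the blocks it serves.

After $N_*$ selections no block would remain, contrary to the choice of $R$. So the process gets stuck at a nonempty set of blocks. Let $\pi$ be uniform on this set.

Let $(\pi',R')$ be $N$-dense. A region $Q$ with $R(Q)\ge1/(2N)$ serves blocks of $\pi'$-mass less than $1/2$. Hence $x\notin T$ has probability at least $\delta/2$ under $\pi'\times(R|Q)$. With $Q_s=\{x:R'(x)>sR(x)\}$,
$$R'=\int_0^NR(Q_s)\,(R|Q_s)\,ds .$$
The sets with $R(Q_s)<1/(2N)$ carry at most half the weight of this mixture. The claim follows. □

The next lemma is the only place where learnability of the blocks is used.

**Lemma 4.5.** *Let $\ell=\mathrm{sq}(\mathcal B)$, $m_2=2\ell+2$ and $m_1=2m_2N_2$. If $(\pi_1,R_1)$ is not $m_1$-exposed for the blocks, then every $N_2$-dense pair $(\pi_2,R_2)$ in it is $m_2$-exposed for their complements.*

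*Proof.* Run the learner for $\mathcal B$, answering as if $x\sim R_2$ and the label were a fair coin. Let $h$ be its output. Let $\Phi$ consist of $\mathbb 1_{h=1}$ and the tests $\chi(\cdot,\pm1)$ for all its queries $\chi$. Then $|\Phi|\le2\ell+1$.

For every block $T$, the set $\Phi$ $(1/m_2)$-separates $T$ or its complement from $R_2$. Otherwise there are distributions $D^+$ on $T$ and $D^-$ off $T$ that differ from $R_2$ by less than $1/m_2$ on all of $\Phi$. Our answers are then valid for the target $T$ under $(D^++D^-)/2$. But the error of $h$ under this distribution exceeds $1/2-1/m_2\ge1/4$, a contradiction.

Now let $w=R_2/(N_2R_1)\in[0,1]$, with $w=0$ where $R_1$ vanishes. Apply the hypothesis to the tests $w\varphi$ with $\varphi\in\Phi\cup\{1\}$. Except for a set of blocks of $\pi_1$-mass below $1/m_1$, and hence of $\pi_2$-mass below $1/2$, every block supports a distribution $D$ with
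$$|N_2D(w\varphi)-R_2\varphi|<N_2/m_1\qquad(\varphi\in\Phi\cup\{1\}).$$
The distribution proportional to $w\cdot D$ then differs from $R_2$ by less than $2N_2/m_1=1/m_2$ on $\Phi$. Such a block is not separated, so its complement is. □

### 4.3. Proof of Theorem 2.4

It remains to prove the "only if" part. Let the constant $K$ of Definition 2.3 be a positive integer. Fix $n$ and $\delta$, let $\ell=\mathrm{sq}(\mathcal B_n)$, and put
$$m_0=\lceil400C_0Kn\ell/\delta\rceil,\qquad N_2=m_0^{70K},\qquad N=m_0^{2600K^2}.$$
Define $m_2$ and $m_1$ as in Lemma 4.5. Then $m_2\le m_0$ and $m_1\le m_0^{71K}$. We show that $\mathrm{pur}(\mathcal B_n,\delta)\le2(n+1)N$, which is polynomial in $n/\delta$. Suppose not, and take $(\pi,R)$ from Lemma 4.4.

Assume first that every $N$-dense pair is $m_1$-exposed. Proposition 4.3 gives a class with
$$\mathrm{sq}(\mathcal C)\le C_0m_1^5\ln N\le m_0^{359K}.$$
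Learning it to error $\delta/100$ costs at least $N^{1/7}>(m_0^{359K})^K$.

Otherwise some $N$-dense pair $(\pi_1,R_1)$ is not $m_1$-exposed. By Lemmas 4.4 and 4.5, Proposition 4.3 applies to this pair and the complements of the blocks, with parameters $\delta/4$, $m_2$ and $N_2$. It gives a class with
$$\mathrm{sq}(\mathcal C)\le C_0m_2^5\ln N_2\le m_0^7 .$$
Learning it to error $\delta/400$ costs at least $N_2^{1/7}>(m_0^7)^K$.

In both cases the noise has one of the rates $0$ and $1/4$ on a block, and the other rate on the remaining blocks of a partition containing it. So it belongs to $\mathrm{HP}(\mathcal P_n,1/2)$. Both cases contradict Definition 2.3. □

## 5. Studying one hidden conjunction

For $x\in\{0,1\}^n$ let $O(x)=\{i:x_i=0\}$. For $S\subseteq[n]$ let $T_S=\{x:O(x)\cap S=\emptyset\}$. Let $\mathcal P^\wedge_n$ consist of the partitions into some $T_S$ and its complement.

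### 5.1. The query cost

The exponent $\sqrt n$ and the hard distribution below go back to the analysis of set disjointness under product distributions by Babai, Frankl and Simon [6].

**Theorem 5.1.** *Every class with $\mathrm{sq}(\mathcal C)\le m$ can be learned to error $\epsilon$ under $\mathrm{HP}(\mathcal P_n^\wedge,\gamma)$ at cost $(mn/(\epsilon\gamma))^{O(\sqrt n)}$. There is a class with $\mathrm{sq}(\mathcal C)=O(n^3)$ for which error $1/400$ under $\mathrm{HP}(\mathcal P_n^\wedge,1/2)$ costs $2^{\Omega(\sqrt n)}$.*

*Proof.* For the upper bound we show that the purity number is $(n/\delta)^{O(\sqrt n)}$ and apply Theorem 3.2. If the complement of $T_S$ has mass at least $\delta$, it contains a region $\{x_i=0\}$ of mass at least $\delta/n$.

Now let $R(T_S)\ge\delta$. Draw $t=\lceil\sqrt n\rceil$ points from $R$, and let $V$ be the union of their sets $O(\cdot)$. With probability at least $\delta^t$ they all lie in $T_S$. Condition on this, and put $p_i=R(x_i=0\mid T_S)$. For a fresh $x\sim R|T_S$,
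$$\mathbb E\,|O(x)\setminus V|=\sum_ip_i(1-p_i)^t\le\sqrt n .$$
So, with probability at least $1/2$ over $V$, half the mass of $T_S$ has $|O(x)\setminus V|\le4\sqrt n$. Then one of the regions
$$\{x:O(x)\setminus V=W\},\qquad|W|\le4\sqrt n,$$
meets $T_S$ in mass at least $\delta(n+1)^{-4\sqrt n}/2$. It lies inside $T_S$, because $V\cup W$ misses $S$.

By a union bound, some $\lceil2n\delta^{-t}\rceil$ choices of $V$ work for all $S$ at once. List the resulting regions and the regions $\{x_i=0\}$, omitting those of too small mass.

For the lower bound let $p=1/\sqrt n$. Under $R$ and $\pi$, let each $i$ belong to $O(x)$ and to $S$, respectively, independently with probability $p$. Then $x\in T_S$ has probability $(1-1/n)^n\ge1/4$.

Let $N=\lfloor e^{\sqrt n/20}\rfloor$, and let $(\pi',R')$ be $N$-dense. Then $\mathrm{KL}(R'\|R)\le\sqrt n/20$. Relative entropy to a product distribution is at least the sum of the relative entropies of the marginals. A coordinate with $R'(x_i=0)<p/2$ contributes at least $p/8$, so there are at most $0.4n$ such coordinates. The same holds for $\pi'$.

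Hence some $i$ has $R'(x_i=0)\ge p/2$ and $\pi'(i\in S)\ge p/2$. The single test $\mathbb 1_{x_i=0}$ shows that the pair is $\lceil2\sqrt n\rceil$-exposed. For large $n$, Proposition 4.3 with $\delta=1/4$ completes the proof. □

The lower bound carries over to any family containing these partitions, such as one hidden halfspace or one hidden axis-parallel box.

### 5.2. Hardness for learners that see the sample

We assume the following primitives, secure against polynomial size circuits.

- A pseudorandom function $F$ and a perfectly binding commitment scheme.
- A noninteractive proof system for NP with a common reference string that is perfectly complete, perfectly sound, and zero-knowledge for polynomially many statements.
- For any prescribed polynomial size bound, a perfectly correct bit encryption scheme with $\lambda$-bit keys that is secure for *key-dependent messages*. This means that an oracle mapping circuits $C$ within the bound to $\mathrm{Enc}_a(C(a))$ is indistinguishable from one returning $\mathrm{Enc}_a(0)$.

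These exist, for instance, under the decisional Diffie–Hellman and decisional linear assumptions [4, 7, 8, 18]. Using publicly checkable certificates to confine a concept to well-formed inputs follows Angluin and Kharitonov [2].

**Theorem 5.2.** *Under these assumptions, some class of polynomial size circuits has a polynomial time distribution-free SQ learner, but no polynomial time algorithm learns it from examples to error $1/10$, with probability $2/3$, under $\mathrm{HP}(\mathcal P_n^\wedge,1/2)$.*

*Proof.* We use two published tools.

First, by [20], there is $L=\mathrm{poly}(\lambda)$ such that for every even $e\le\lambda$ there is a polynomial time map $\mathrm{Ext}:\{0,1\}^\lambda\times[L]\to\{0,1\}^{e/2}$ with the following property. If no value of $s$ has probability above $2^{-e}$ and $i$ is independent and uniform, then $\mathrm{Ext}(s,i)$ is within total variation distance $1/(4\lambda)$ of uniform.

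Second, by [19], given $Z\subseteq\mathbb F_q^2$ one can list, in time $\mathrm{poly}(q,\lambda)$, all polynomials of degree at most $\lambda$ whose graphs meet $Z$ in more than $\sqrt{\lambda|Z|}$ points.

*The class.* Let $q$ be the least power of two above $100\max(L,\lambda)$, and let $e=4\log q$. Identify the range of $\mathrm{Ext}$ with $\mathbb F_q^2$, and index the $n=q^2$ attributes by $\mathbb F_q^2$. Define $x(s)$ by
$$O(x(s))=\{\mathrm{Ext}(s,i):i\in[L]\}.$$
For a key $a$ and a shift $c\in\mathbb F_q$, let $S$ be the graph of $\xi\mapsto c+\sum_{j=1}^\lambda a_j\xi^j$, and let $T=T_S$.

A concept is given by $a$, $c$ and a string $\mathrm{pp}$. This string consists of a properly generated reference string and a commitment to $(a,\kappa)$, where $\kappa$ is a key for $F$. An input $(x,\mathrm{pp}',s,z,\mathrm{proof})$ is *valid* if $\mathrm{pp}'=\mathrm{pp}$, $x=x(s)$, and the proof is accepted for the statement

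> the commitment opens to a pair $(a,\kappa)$ such that, for some bit $\beta$, $z=\mathrm{Enc}_a(\beta)$ with coins $F_\kappa(s)$.

The concept is $+1$ exactly on the valid inputs with $x\in T$ and $\mathrm{Dec}_a(z)=1$. By soundness and binding, each $s$ occurs in valid inputs with at most two values of $z$. On valid inputs the concept depends only on $(s,z)$.

*The SQ learner.* By boosting [5], error $1/4$ suffices. Estimate the positive mass within $1/32$, and output the constant $-1$ if the estimate is at most $1/8$. Otherwise read $\mathrm{pp}$ off the positive inputs, with one query per bit.

Let $\theta=2^{-e}/32$, which is inverse polynomial. Extend prefixes of $(s,z)$ bit by bit, keeping those whose positive mass, estimated within $\theta/4$, is at least $3\theta/4$. This yields a set $H$ of at most $2/\theta$ positive pairs that includes all pairs of positive mass at least $\theta$.

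Estimate the positive mass outside $H$ within $1/32$. If the estimate is at most $1/8$, predict $+1$ exactly on the valid inputs whose pair is in $H$.

Otherwise that mass exceeds $1/16$. Let $D$ be the law of $s$ for a positive input outside $H$. No value has probability above $32\theta=2^{-e}$. For each $v\in\mathbb F_q^2$, estimate $D(v\in O(x(s)))$ within $1/(4q^2)$. Let $Z$ consist of the $v$ whose estimate is at most $1/(4q^2)$.

Then $S\subseteq Z$. Each $v\in Z$ is the value of $\mathrm{Ext}(s,i)$ with probability at most $1/(2q^2)$, so the extractor property gives $|Z|\le q^2/(2\lambda)$. Since $|S|=q>\sqrt{\lambda|Z|}$, the second tool yields a polynomial list containing $(a,c)$. Estimate the errors of the corresponding concepts and output the best.

*The hard distribution.* Generate $a$, $\kappa$ and $\mathrm{pp}$ honestly, and choose $c$ uniformly. To produce an example, draw $s$ uniformly, and independently let $Y=+1$ with probability $1/4$. Put $\beta=1$ if $Y=+1$ and $x(s)\in T$, and $\beta=0$ otherwise. Encrypt $\beta$ with coins $F_\kappa(s)$ and attach an honest proof.

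On $T$ the label equals the target. Off $T$ the target is $-1$ and the label is independent of the input. So the noise rates are $0$ and $1/4$.

For fixed $s$, we have $x(s)\notin T$ with probability at most $L/q\le1/100$ over $c$. Hence, with probability at least $9/10$, the complement of $T$ has mass at most $1/10$. A learner as in the theorem would therefore reach risk $1/10+1/40=1/8$ with probability at least $3/5$.

Now change a sample of polynomial size in four steps.

1. Simulate the reference string and all proofs.
2. Commit to zeros. The opening is no longer needed.
3. Replace $F_\kappa$ by a random function. The key $\kappa$ occurs nowhere else. The values of $s$ are distinct except with negligible probability, so all encryptions now have fresh coins.
4. Replace every $\beta$ by $0$. Given $s$, $Y$ and $c$, the bit $\beta$ is computed from $a$ by a circuit of fixed polynomial size, and $a$ occurs only in the ciphertexts.

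These steps are indistinguishable by zero-knowledge, hiding, pseudorandomness and key-dependent security, respectively. In the end the labels are independent of the inputs, and every hypothesis has risk at least $1/4$. Running the learner and estimating its risk on $\lambda$ further examples distinguishes the first sample from the last, a contradiction. □

## 6. Studying partitions of low dimension

Let $\Lambda(d)$ be the largest deterministic communication complexity of a Boolean matrix of real rank at most $d$. The log-rank conjecture [23] states that $\Lambda(d)=(\log d)^{O(1)}$.

Let $\rho(d)$ be the least number such that every such matrix has a monochromatic submatrix containing at least a fraction $1/\rho(d)$ of its entries. There are at most $2^d$ distinct rows and at most $2^d$ distinct columns, so $\rho(d)\le4^d$. The protocol of Nisan and Wigderson [25] gives
$$\Lambda(d)=O\big(\log^2d+\log d\cdot\log\rho(d)\big). \tag{6.1}$$
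Known constructions, assembled in the appendix, give
$$\log\rho(d)\ge(\log d)^{3/2}\qquad\text{for all large } d. \tag{6.2}$$

**Theorem 6.1.** *If the blocks span dimension at most $d$, then every class with $\mathrm{sq}(\mathcal C)\le m$ can be learned to error $\epsilon$ under $\mathrm{HP}(\mathcal P,\gamma)$ at cost $\mathrm{poly}(2^{\Lambda(d)},d,m,1/\epsilon,1/\gamma)$.*

*Conversely, for every large $d$ there are a family $\mathcal P$ of two-block partitions, whose blocks span dimension at most $d+1$, and a class with $\mathrm{sq}(\mathcal C)=O(d^{11})$, such that error $1/(400(d+1))$ under $\mathrm{HP}(\mathcal P,1/2)$ costs*
$$\Omega\big(\rho(d)^{1/14}\big)\ge2^{\Omega(\log^{3/2}d)} .$$

*Proof.* The incidence matrix of blocks and points has rank at most $d$. A protocol splits it into at most $2^{\Lambda(d)}$ monochromatic rectangles. Every block is a union of column sets of these rectangles. Hence $\mathrm{pur}(\mathcal B,\delta)\le\lceil2^{\Lambda(d)}/\delta\rceil$, and Theorem 3.2 applies.

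For the converse, let $r=d+1$ and $\rho=\rho(d)$. Take a Boolean matrix of rank at most $d$ all of whose monochromatic submatrices have density below $2/\rho$. Its columns form $\mathfrak X$. Each row is the indicator of a set $T_a$, and $\mathcal P$ consists of the partitions into $T_a$ and its complement. Let $\pi$ and $R$ be uniform, and let $N=\lfloor\sqrt{\rho/8}\rfloor$.

Under every $N$-dense pair $(\pi',R')$, each of the two matrix values has probability above $1/(4r)$. The argument is that of Gavinsky and Lovett [16]. Suppose a value has probability at most $1/(4r)$, and let $B$ be its indicator matrix, which has rank at most $r$. The rows of $B$ with $R'$-mean at most $1/(2r)$ have $\pi'$-mass at least $1/2$. At most $r$ of them span the others, so they all vanish on a common set of columns of $R'$-mass at least $1/2$. This is a monochromatic submatrix of density at least $1/(4N^2)\ge2/\rho$, a contradiction.

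It follows that the rows with $R'(T_a)\le1-1/(8r)$ have $\pi'$-mass at least $1/(8r)$. Every distribution $D$ on such a $T_a$ has $D(T_a)-R'(T_a)\ge1/(8r)$. So a bounded basis of the rows $(1/(8r^2))$-separates $T_a$ from $R'$. Every $N$-dense pair is therefore $8r^2$-exposed.

By (6.2), $N\ge(400r)^{14}$ for large $d$. Apply Proposition 4.3 with $\delta=1/(4r)$, noting that $\ln N\le d$. □

**Corollary 6.2.** *The following statements are equivalent.*

1. *The log-rank conjecture holds.*
2. *Whenever the blocks of $\mathcal P$ span dimension at most $m$ and $\mathrm{sq}(\mathcal C)\le m$, the class $\mathcal C$ can be learned to error $1/m$ under $\mathrm{HP}(\mathcal P,1/m)$ at cost $2^{(\log m)^{O(1)}}$.*

*Proof.* The first part of Theorem 6.1 shows that 1 implies 2. By its second part, 2 implies $\log\rho(d)=(\log d)^{O(1)}$. Then (6.1) gives 1. □

Theorems 3.3 and 6.1 also separate two goals unconditionally. For partitions of low dimension, risk $\eta+\epsilon$ always has polynomial cost, whereas approaching the Bayes risk does not.

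## 7. Concluding remark

The converse in Theorem 2.4 assumes that the blocks are SQ learnable, and we have not characterized the remaining families. A pseudorandom partition has no large pure regions, yet its noise may be nearly orthogonal to the learner's queries in the sense of [9]. It would be useful to know whether purity and orthogonality together account for every family of noise rates under which all SQ learners can be simulated.

## Appendix. Proof of equation (6.2)

We combine a function of Ambainis [1] with the density argument of [17].

The function $(w_1w_2+w_2w_3+w_3w_4-w_1w_4)/2$ maps $\{\pm1\}^4$ to $\{\pm1\}$. It has degree $2$ and stays nonconstant when any two variables are fixed. Its $L$-fold composition $G$ has $n=4^L$ variables and degree at most $2^L$. By induction, at least $3^L$ variables must be fixed to make $G$ constant.

Let $b=5L+3$. For $x,y\in(\mathbb F_2^b)^n$ put $w_i=(-1)^{\langle x_i,y_i\rangle}$, and consider the matrix with entries $(1+G(w))/2$. Expanding $G$ into monomials bounds its rank by
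$$1+\big((n+1)2^b\big)^{2^L}=2^{O(L2^L)}.$$

Let $(x,y)$ be uniform on a monochromatic submatrix of density $2^{-s}$. Choose a maximal set $I\subseteq[n]$ such that some value of $(x_I,y_I)$ has probability at least $2^{-1.8b|I|}$. That probability is at most $2^{s-2b|I|}$, so $s\ge0.2b|I|\ge|I|$.

Condition on this value. Then $x$ and $y$ remain independent. By maximality, for every nonempty $J$ disjoint from $I$, each value of $(x_J,y_J)$ has probability below $2^{-1.8b|J|}$. The Hadamard matrix of order $2^{b|J|}$ has norm $2^{b|J|/2}$, so
$$\Big|\mathbb E\prod_{i\in J}w_i\Big|\le2^{b|J|/2}\,2^{-0.9b|J|}\le(2n)^{-|J|}.$$
These bounds sum to less than $1$. By Fourier inversion, $(w_i)_{i\notin I}$ takes every value with positive probability.

So fixing the variables in $I$ makes $G$ constant, and $s\ge|I|\ge3^L$. Given $d$, take the largest $L$ whose rank bound is at most $d$. Then $\log d=O(L2^L)$ and $\log\rho(d)\ge3^L$. Since $3>2^{3/2}$, equation (6.2) follows. □
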